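# A Short Regret Analysis of Collaborative Contextual Combinatorial Cascading Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bound $O(d\sqrt{mKT}\ln KT+ud\ln duT)$ that Zhu, Huang and Xu state for their algorithm C⁴-TS. Here $u$ users form $m$ clusters, features have dimension $d$, lists have length $K$, and there are $T$ rounds. A single Gaussian integral controls the click noise, the randomness of the examined items and the Thompson perturbation together. The proof needs no confidence ellipsoid, matrix concentration inequality or elliptical potential lemma. It also sharpens the first term to $O(\sqrt{dmKT\ln T})$.

## 1 Introduction

A user who is shown a ranked list typically reads from the top and leaves after the first click. The cascading model describes this behaviour: the recommender learns only about the prefix that was read. If many users have the same taste, pooling their feedback speeds up learning, but the recommender must first discover who they are.

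Zhu, Huang and Xu [15] proposed C⁴-TS for this task. It prunes a graph on the users, pools the data within each connected component, and ranks items by a Gaussian posterior sample. Their analysis rests on seven lemmas. It bounds the estimation error and the sampling error in a data-dependent norm. It then controls that norm with the matrix Freedman inequality, an elliptical potential bound and a rearrangement argument.

In this paper, we bound the Euclidean error of the posterior sample directly. The posterior density is an exponential of the squared loss. At any fixed parameter, each examined item shrinks the expectation of the corresponding likelihood ratio by a definite factor. Integrating over the parameter shows that the sample is close to the truth. By symmetry, the posterior mean is close too, so one inequality serves both the clustering and the ranking. The only concentration result we import is Hoeffding's lemma for a single bounded variable.

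Section 2 reviews earlier work. Section 3 sets out the model, the algorithm and the theorem, including how we read the points that [15] leaves implicit or misprints. Section 4 contains the whole proof. Section 5 treats a weaker eigenvalue assumption, and Section 6 concludes.

## 2 Related Work

Kveton et al. [8] introduced cascading bandits, and Zong et al. [16] studied them with linear payoffs. Our Lemma 2 is a form of their decomposition of the regret over examined positions. Zhong, Cheung and Tan [14] analysed Thompson sampling for cascades without clustering. Bastani, Bayati and Khosravi [2], among others, showed that diverse contexts can take the place of optimism.

The graph method is due to Gentile, Li and Zappella [5]. Li and Zhang [9] combined it with cascading feedback and UCB, and Li et al. [10] relaxed its assumptions on the contexts. These analyses pair the confidence ellipsoid of Abbasi-Yadkori, Pál and Szepesvári [1] with a separate lower bound on the smallest eigenvalue of the design matrix.

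Our Lemma 1 adapts known ideas. Integrating a pointwise exponential moment against a prior is the standard route to contraction of generalized posteriors [3,12], and it underlies the method of mixtures in [1]. Zhang [13] and Jaiswal et al. [7] analyse Thompson sampling through generalized posteriors. Chakraborty, Roy and Tewari [4] use posterior contraction for sparse linear bandits. Oliveira [11] bounds smallest eigenvalues by Gaussian smoothing of scalar exponential moments.

The closest work is [15], whose theorem we prove and whose two-part plan, also found in [9], we keep. Our contribution is to replace its separate estimates for the noise, the design and the sample by one elementary computation. We also verify that edges inside a cluster survive, a step that [15] omits.

## 3 Preliminaries

### 3.1 Problem Settings

Each user $i\in[u]$ has an unknown vector $\theta_i\in\mathbb R^d$. There are $m$ clusters. Vectors are equal within a cluster and at distance at least $\gamma\in(0,2]$ across clusters. The users $i_1,i_2,\dots$ are either served cyclically or drawn uniformly and independently of the past.

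In round $t$, the agent shows user $i_t$ a list $X_t=(X_{t,1},\dots,X_{t,K})$ of distinct items from a set $\mathcal X\subset\mathbb R^d$. The set may change between rounds, and we assume that the maxima taken over it are attained. The user examines the items in order. Given everything so far, the current item $x$ is clicked with probability $x^\top\theta_{i_t}\in[0,1]$. The round ends at the first click or after $K$ items. Let $K_t\in[K]$ be the number of items examined.

Let $X_t^*$ list the $K$ best items for $i_t$ in decreasing order of click probability. The regret of round $t$ is

$$R(t)=\prod_{k=1}^K\bigl(1-X_{t,k}^\top\theta_{i_t}\bigr)-\prod_{k=1}^K\bigl(1-X_{t,k}^{*\top}\theta_{i_t}\bigr)\in[0,1],$$

and the cumulative regret is $\mathcal R(T)=\sum_{t\le T}R(t)$. We take $T\ge3$, since shorter horizons are trivial.

### 3.2 Notations

We write $\|\cdot\|$ for the Euclidean norm. Number all examinations chronologically. The $n$-th has user $j_n$, item $x_n$ and click indicator $y_n$. Let $\mathcal H_n$ be generated by $(j_s,x_s,y_s)_{s<n}$ and $j_n$. The earlier click indicators determine the round in which examination $n$ falls.

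**Assumption 1 (Norms).** All items and user vectors have norm at most 1.

**Assumption 2 (Eigenvalues).** There is a constant $\lambda_{\min}\in(0,1]$ such that $\mathbb E[x_nx_n^\top\mid\mathcal H_n]\succeq\lambda_{\min}I$ for every examination $n$.

For a set $A$ of users, let $D_{A,t}$ be the set of their examinations in the first $t$ rounds. Put

$$N_{A,t}=|D_{A,t}|,\qquad V_{A,t}=\lambda I+\sum_{n\in D_{A,t}}x_nx_n^\top,\qquad \hat\theta_{A,t}=V_{A,t}^{-1}\sum_{n\in D_{A,t}}y_nx_n .$$

A *group* is a single user or a true cluster. The users of a group $A$ share a vector $\theta_A$. Finally, let

$$\phi(N)=\sqrt{\frac{1+\ln(1+N)}{1+N}} .$$

On $[0,\infty)$, the function $\phi(N)$ decreases and $\sqrt N\phi(N)$ increases.

### 3.3 Collaborative Contextual Combinatorial Cascading Thompson Sampling

**Algorithm 1 (C⁴-TS [15]).** The inputs are $\lambda,\alpha,\beta>0$. Begin with the complete graph on $[u]$. In each round $t$:

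1. Find the connected component $M_t$ of $i_t$.
2. Draw a fresh $g_t\sim\mathcal N(0,I)$ and set $\tilde\theta_t=\hat\theta_{M_t,t-1}+\sqrt\alpha\,V_{M_t,t-1}^{-1/2}g_t$.
3. Show the $K$ items with the largest scores $x^\top\tilde\theta_t$, in decreasing order, and record the feedback.
4. Delete each edge $(i_t,l)$ with $\|\hat\theta_{i_t,t}-\hat\theta_{l,t}\|\ge\beta\phi(N_{i_t,t})+\beta\phi(N_{l,t})$.

**Theorem 1.** *Let $L=d\ln T$ and $n_0=20L/\lambda_{\min}$. Run C⁴-TS with $\lambda=L$, $\beta=7/\phi(n_0)$ and any $\alpha>0$. Under Assumptions 1 and 2, there is an absolute constant $C$ such that*

$$\mathbb E[\mathcal R(T)]\le C\left((1+\sqrt\alpha)\sqrt{\frac{dmKT\ln T}{\lambda_{\min}}}+\frac{ud\ln T}{\lambda_{\min}\gamma^2}\ln\frac4\gamma\right).$$

*In particular, for fixed $\alpha$, $\lambda_{\min}$ and $\gamma$,*

$$\mathbb E[\mathcal R(T)]=O\bigl(d\sqrt{mKT}\ln KT+ud\ln duT\bigr).$$

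The last display is Theorem 1 of [15], which we read as follows.

- **Eigenvalues.** Assumption 2 is printed there without conditioning. Definition 1 and the martingale argument of Lemma 6 in [15] apply it conditionally to the successive examined items, as we do.
- **Arrivals.** No arrival rule is stated there. Balanced arrivals are used to pass from $t_0$ visits per user to $ut_0$ rounds. Uniform arrivals are the model of [5,9].
- **Threshold.** In the printed deletion rule, the square root covers only the numerator of $\phi$. We treat this as a misprint of the rule in [5,9], which [15] follows, and claim nothing for the misprinted formula.
- **Inputs and constants.** The theorem in [15] leaves the inputs unspecified, and its $O(\cdot)$ hides $\lambda_{\min}$ and $\gamma$. Its Eq. (3) gives a first term of order $d\sqrt{mKT/\lambda_{\min}}\ln KT$, so our first term has the same dependence on $\lambda_{\min}$. Our additional factor $\ln(4/\gamma)$ comes from the logarithm in $\phi$. As in [9], the tuning uses $T$ and $\lambda_{\min}$ but not $\gamma$.

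## 4 Regret Analysis

### 4.1 Proof Outline

Lemma 1, in Section 4.4, shows that a posterior sample based on $N$ examinations is very likely to have error at most

$$\varepsilon(N)=\begin{cases}6,&N\le n_0,\\ \sqrt{n_0/N},&N>n_0.\end{cases}$$

Part 1 deduces that the components equal the true clusters after $T_0$ rounds. Part 2 charges $O(\varepsilon(N))$ to each item examined later, using Lemma 2, and adds up the charges.

To define $T_0$, let $s>1$ solve $(1+\ln s)/s=(\gamma/28)^2$, so that $s=O(\gamma^{-2}\ln(4/\gamma))$. Set

$$n_1=s(1+n_0),\qquad T_0=\lceil 2u(n_1+1+2\ln T)\rceil .$$

Theorem 1 follows from the explicit bound

$$\mathbb E[\mathcal R(T)]\le T_0+5+\sqrt{mKT}+6(1+\sqrt\alpha)\sqrt{n_0mKT}.\tag{1}$$

Since $\mathcal R(T)\le T$, we may assume that $K\le T$ and $T_0<T$. In particular, $m\le u\le T$.

### 4.2 Proof of Part 1

**Definition 1.** *Let $\mathcal E$ be the event that both of the following hold.*

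*(a) For every group $A$ and $t\in[T]$, the two points $\hat\theta_{A,t-1}\pm V_{A,t-1}^{-1/2}g_t$ lie within $\varepsilon(N_{A,t-1})$ of $\theta_A$.*

*(b) Every user $i$ has $N_{i,T_0}\ge n_1$.*

By Lemma 1, (a) fails with probability at most $2(u+m)T\cdot T^{-3}\le4/T$.

For (b), note that each visit yields at least one examination. Uniform arrivals give $\mathbb E e^{-N_{i,t}}\le(1-\frac1{2u})^t$, and cyclic arrivals give $N_{i,t}\ge t/u-1$. In both cases $\mathbb E e^{-N_{i,t}}\le e^{1-t/(2u)}$. Markov's inequality then gives $\mathbb P(N_{i,T_0}<n_1)\le T^{-2}$ for each user. Hence $\mathbb P(\mathcal E^c)\le5/T$.

Suppose that $\mathcal E$ holds. Taking the midpoint and half the difference of the two points in (a), we obtain

$$\|\hat\theta_{A,t-1}-\theta_A\|\le\varepsilon(N_{A,t-1}),\qquad \|V_{A,t-1}^{-1/2}g_t\|\le\varepsilon(N_{A,t-1}).\tag{2}$$

*Edges inside a cluster survive.* The two monotonicity properties of $\phi$ give

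$$\beta\phi(N)\ge7\sqrt{\frac{n_0}{\max\{N,n_0\}}}>\varepsilon(N)\qquad\text{for all }N\ge0 .$$

By (2) and the triangle inequality, no edge inside a cluster is deleted before round $T$.

*Edges between clusters disappear.* If $N\ge n_1$, then

$$\phi(N)^2\le\frac{1+\ln s+\ln(1+n_0)}{s(1+n_0)}\le\frac{1+\ln s}{s}\,\phi(n_0)^2,$$

so $\varepsilon(N)<\beta\phi(N)\le\gamma/4$. Take two users in different clusters, and consider the last round up to $T_0$ in which either is served. At its end, both counts are at least $n_1$, by (b). By (2), their estimates are more than $\gamma/2$ apart, while the threshold is at most $\gamma/2$. Their edge is therefore deleted if it is still present.

Thus, on $\mathcal E$, the component $M_t$ is the true cluster of $i_t$ whenever $T_0<t\le T$.

### 4.3 Proof of Part 2

Let $P_t$ be the number of examinations made before round $t$ by the true cluster of $i_t$. Each cluster has at most $K$ rounds with $P_t<K$. Together these rounds cost at most $\min\{mK,T\}\le\sqrt{mKT}$. The first $T_0$ rounds cost at most $T_0$, and $\mathcal E^c$ contributes at most 5 to the expected regret.

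On $\mathcal E$, every round $t>T_0$ has $P_t\ge n_1>n_0$. Part 1 and (2) then give

$$\|\tilde\theta_t-\theta_{i_t}\|\le(1+\sqrt\alpha)\sqrt{n_0/P_t}.$$

By Lemma 2, $R(t)\le2(1+\sqrt\alpha)\sqrt{n_0/P_t}\,\bar K_t$, where $\bar K_t$ is the mean of $K_t$ given the past, $i_t$ and $X_t$. This upper bound is nonnegative, so we may drop the restriction to $\mathcal E$ and then apply the tower property:

$$\mathbb E[\mathcal R(T)]\le T_0+5+\sqrt{mKT}+2(1+\sqrt\alpha)\sqrt{n_0}\;\mathbb E\sum_{t:\,P_t\ge K}\frac{K_t}{\sqrt{P_t}} .$$

When $P_t\ge K\ge K_t$, we have

$$\frac{K_t}{\sqrt{P_t}}\le3\bigl(\sqrt{P_t+K_t}-\sqrt{P_t}\bigr).$$

The right side is nonnegative in every round and telescopes within each cluster. By Cauchy–Schwarz, the sum is at most

$$3\sum_{\text{clusters }A}\sqrt{N_{A,T}}\le3\sqrt{mKT}.$$

This proves (1), and hence Theorem 1. ∎

### 4.4 Technique Lemmas

We use Hoeffding's lemma [6]: if $\eta$ has mean zero and lies in an interval of length 1, then $\mathbb E e^{z\eta}\le e^{z^2/8}$ for every real $z$.

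**Lemma 1 (Error of a posterior sample).** *Suppose that $K\le T$ and $1\le\lambda\le L$. Fix a group $A$ and a time $0\le t\le T$, and omit these subscripts. Let $W$ have law $\mathcal N(\hat\theta,V^{-1})$ given the data of the first $t$ rounds. Put $h(w)=\min\{1,\|w-\theta\|\}$. With probability at least $1-T^{-3}$,*

$$\lambda_{\min}Nh(W)^2+\lambda\|W\|^2\le20L.\tag{3}$$

*When $\lambda=L$, this implies $\|W-\theta\|\le\varepsilon(N)$.*

*Proof.* Fix $w\in\mathbb R^d$ and write $w-\theta=\|w-\theta\|v$ with $v$ a unit vector. Define

$$\eta_n=y_n-x_n^\top\theta,\qquad z_n=x_n^\top(w-\theta),\qquad Z(w)=\sum_{n\in D}\bigl(\eta_nz_n-z_n^2/2\bigr).$$

The number $a_n=h(w)^2(x_n^\top v)^2$ lies in $[0,1]$ and is at most $z_n^2$. By convexity, $e^{-3a/8}\le1-a/4$ on $[0,1]$. On the $\mathcal H_n$-measurable event $\{n\in D\}$, apply Hoeffding's lemma given $\mathcal H_n$ and $x_n$, and then Assumption 2:

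$$\mathbb E\bigl[e^{\eta_nz_n-z_n^2/2}\mid\mathcal H_n\bigr]\le\mathbb E\bigl[e^{-3z_n^2/8}\mid\mathcal H_n\bigr]\le1-\tfrac14\mathbb E[a_n\mid\mathcal H_n]\le e^{-\lambda_{\min}h(w)^2/4}.$$

Conditioning successively on the at most $KT$ examinations yields

$$\mathbb E\exp\bigl(Z(w)+\lambda_{\min}Nh(w)^2/4\bigr)\le1.\tag{4}$$

The loss $\ell(w)=\lambda\|w\|^2+\sum_{n\in D}(y_n-x_n^\top w)^2$ equals $\ell(\hat\theta)+(w-\hat\theta)^\top V(w-\hat\theta)$. In particular, $\ell(\hat\theta)\le\ell(\theta)$. Expanding the squares gives

$$\ell(\theta)-\ell(w)=\lambda\|\theta\|^2-\lambda\|w\|^2+2Z(w).$$

Since $V\preceq(\lambda+KT)I$, the conditional density of $W$ satisfies

$$p(w)=\frac{\sqrt{\det V}}{(2\pi)^{d/2}}\,e^{(\ell(\hat\theta)-\ell(w))/2}\le\Bigl(\frac{\lambda+KT}{2\pi}\Bigr)^{d/2}e^{\lambda/2-\lambda\|w\|^2/2+Z(w)}.$$

Tonelli's theorem and (4) now give

$$\mathbb E\exp\frac{\lambda_{\min}Nh(W)^2+\lambda\|W\|^2}{4}\le\Bigl(\frac{\lambda+KT}{2\pi}\Bigr)^{d/2}e^{\lambda/2}\int_{\mathbb R^d} e^{-\lambda\|w\|^2/4}\,dw=\Bigl(2+\frac{2KT}{\lambda}\Bigr)^{d/2}e^{\lambda/2}.$$

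Because $2+2T^2\le T^3$, the right side is at most $e^{2L}$. By Markov's inequality, (3) fails with probability at most $e^{-3L}\le T^{-3}$.

Finally, let $\lambda=L$ and assume (3). Then $\|W-\theta\|\le\sqrt{20}+1<6$ and $Nh(W)^2\le n_0$. If $N>n_0$, then $h(W)<1$, so $\|W-\theta\|=h(W)\le\sqrt{n_0/N}$. ∎

**Lemma 2 (Regret of one list).** *In every round, $R(t)\le2\|\tilde\theta_t-\theta_{i_t}\|\,\bar K_t$.*

*Proof.* Write $\theta=\theta_{i_t}$, $\delta=\|\tilde\theta_t-\theta\|$, $p_k=X_{t,k}^\top\theta$ and $p_k^*=X_{t,k}^{*\top}\theta$. One of the $k$ best items, say $x$, is missing from the first $k-1$ positions of $X_t$. Therefore

$$p_k^*\le x^\top\theta\le x^\top\tilde\theta_t+\delta\le X_{t,k}^\top\tilde\theta_t+\delta\le p_k+2\delta .$$

Replacing one factor at a time, we find

$$R(t)=\sum_{k=1}^K(p_k^*-p_k)\prod_{j<k}(1-p_j)\prod_{j>k}(1-p_j^*)\le2\delta\sum_{k=1}^K\prod_{j<k}(1-p_j).$$

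The $k$-th term of the last sum is the probability that position $k$ is examined, so that sum equals $\bar K_t$. ∎

**Remark.** Any regularizer $\lambda\in[1,L]$ gives the same first term. Indeed, (3) gives $\|W-\theta\|\le6\sqrt{L/\lambda}$ for every $N$. It suffices to multiply the constants 6, 7 and 28 in the definitions of $\varepsilon$, $\beta$ and $s$ by $\sqrt{L/\lambda}$. In (1), only $T_0$ increases.

## 5 A Round-Wise Eigenvalue Assumption

This section is not needed for Theorem 1. Assumption 2 is restrictive for a fixed item set, because the top item may become predictable. The informal justification in [15] concerns a whole round, and suggests the weaker condition

$$\mathbb E\Bigl[\sum_{k\le K_t}X_{t,k}X_{t,k}^\top\Bigm|\mathcal F_t\Bigr]\succeq\lambda_{\min}\,\mathbb E[K_t\mid\mathcal F_t]\,I.\tag{5}$$

Here $\mathcal F_t$ is generated by the data of the earlier rounds and $i_t$. For example, (5) holds with some $\lambda_{\min}>0$ if $\mathcal X$ is fixed and finite, any $K$ items span $\mathbb R^d$, and all click probabilities are below 1.

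Let $q\in[1,K]$ be an almost sure lower bound on every $\mathbb E[K_t\mid\mathcal F_t]$. Under (5), our argument loses a factor $K/q$ in the second term. The quantity $t_0$ in [15] contains the analogous factor $K^2/q^2$, which is absorbed there into the $O(\cdot)$.

**Proposition 1.** *Replace Assumption 2 by (5), and take $\beta=7/\phi(4Kn_0)$. Then the first bound of Theorem 1 holds with its second term multiplied by $K/q$.*

*Proof.* In the notation of Lemma 1, put $\rho=\min\{K^{-1/2},\|w-\theta\|\}$. Consider a round $\tau$ with $i_\tau\in A$. With sums taken over its examinations, set

$$S=\sum(2\eta_nz_n-z_n^2/2),\qquad Q=\rho^2\sum(x_n^\top v)^2,\qquad B=\lambda_{\min}\rho^2K_\tau/4 .$$

Then $Q,B\in[0,1]$ and $Q\le\sum z_n^2$. By convexity,

$$e^{\sum(\eta_nz_n-z_n^2/2)+B/4}\le\tfrac12e^S+\tfrac14e^{-Q}+\tfrac14e^{B}\le\tfrac12e^S+\tfrac12-\tfrac18Q+\tfrac12B .$$

Hoeffding's lemma, applied item by item, gives $\mathbb E[e^S\mid\mathcal F_\tau]\le1$. Condition (5) gives $\mathbb E[Q-4B\mid\mathcal F_\tau]\ge0$. Hence the left side has conditional mean at most 1.

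Multiplying over rounds proves (4), and therefore (3), with $\rho/2$ in place of $h$. The error radius is now 6 for $N\le4Kn_0$, and $2\sqrt{n_0/N}$ for larger $N$. The two edge arguments of Part 1 apply with $4Kn_0$ in place of $n_0$. They require $s(1+4Kn_0)\le4Kn_1$ examinations per user.

Since $\mathbb E[e^{-K_t/K}\mid\mathcal F_t]\le1-q/(2K)$, both arrival rules give

$$\mathbb E e^{-N_{i,t}/K}\le e^{1-qt/(2Ku)}.$$

By Markov's inequality, each user has $4Kn_1$ examinations after $\lceil4KT_0/q\rceil$ rounds, except with probability at most $T^{-2}$. Part 2 then applies with this number in place of $T_0$ and with its last term doubled. ∎

## 6 Conclusion

The regret bound for C⁴-TS follows from one exponential moment of the Gaussian posterior and one telescoping identity for the cascade. The argument covers every fixed sampling variance and improves the first term of the bound in [15]. As in [15], the eigenvalue assumption concerns the items that the algorithm causes to be examined. Replacing it by a general condition on the available items alone would require further work.
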